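# Linear bilevel problems: The limits of the optimal value under small perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a linear bilevel problem can jump under arbitrarily small changes of the data, including the changes that make the problem generic. We determine which sets of limit values occur. Consider problems with rational data whose constraints define a bounded polyhedron with a Slater point, whose lower level solution sets are bounded, and which stay feasible under small perturbations. Their sets of limit values are exactly the nonempty finite unions of compact intervals with algebraic end points and a rational minimum. For example, the limit values can be precisely $0$ and $\sqrt2$. Without upper level constraints the largest limit value is rational too, and in fixed dimension continuity of the optimal value can be tested in polynomial time. With a single upper level constraint this test is $\forall\mathbb R$-hard, already for 17 variables.

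**Key words:** linear bilevel programming, stability, genericity, universality, existential theory of the reals

**Mathematics Subject Classification:** 90C26, 90C31, 68Q17

## 1 Introduction

We study the linear bilevel problem

$$\text{(LBL):}\quad \min_{x,y}\ a^1x+b^1y\quad\text{s.t.}\quad A^1x+B^1y\le c^1,\quad y\text{ solves }Q(x),$$

$$Q(x):\quad \min_y\ b^2y\quad\text{s.t.}\quad A^2x+B^2y\le c^2 .$$

The leader controls $x\in\mathbb R^n$ and the follower $y\in\mathbb R^m$. There are $k_1$ upper level and $k_2$ lower level constraints. We identify a problem $P$ of given size with its data and write $\varphi(P)$ for its optimal value, with $\varphi(P)=\infty$ if $P$ is infeasible.

Still [12] proved that an open and dense set of problems has non-degenerate faces, unique lower level solutions and isolated local minimizers, and he based a local method on this structure. He ends his analysis with a warning: the perturbation leading into this set, however small, may change the optimal value considerably. We ask what the changed value can be. That is, we study the *limit set*

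$$\Lambda(P)=\{\gamma\in\mathbb R\cup\{\infty\}\mid \varphi(P_\nu)\to\gamma\ \text{ for some sequence } P_\nu\to P\},$$

where all data may be perturbed. We work in the class of *regular* problems from [12], which is defined by boundedness and a Slater condition (see Section 2).

For a regular linear program the limit set is one point [10]. For LBL without upper level constraints, Sugishita and Carvalho [14] show that the value is Lipschitz continuous in the right-hand side. They note that this fails with upper level constraints, which can model unions of polyhedra [2]. These results keep the matrices fixed and stay within polyhedral geometry. Arbitrary semialgebraic behaviour [5] and extreme sensitivity to feasibility errors [4] are known for nonlinear bilevel problems. We know of no earlier description of $\Lambda(P)$.

Our main result characterizes the real limit sets of regular problems with rational data. They are semialgebraic and have a rational minimum, and there is no further restriction. In our examples every limit value is reached through generic problems. So the genericity theorem of [12] cannot be supplemented by any stronger general statement on the set of values it produces.

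Our second result concerns recognizing whether a jump can occur. In fixed dimension LBL is solvable in polynomial time. Nevertheless, one upper level constraint makes the recognition problem as hard as deciding the solvability of real polynomial systems.

Both constructions use the encoding of arithmetic by points and lines, which goes back to von Staudt and underlies the universality theorem of Mnëv [9] (see also [11]). The work lies in forcing an *arbitrary* perturbation of a linear bilevel problem to carry such a configuration.

Section 2 derives the necessary conditions on $\Lambda(P)$. Section 3 shows that they are sufficient. Section 4 contains the complexity bound.

## 2 Preliminary results

We write $z=(x,y)$ and $d^1=(a^1,b^1)$, and $\mathbf 1$ is the all-ones vector. The lower level constraints are also called *rows*. Row $j$ has the follower part $B_j$ and the slack $\mathrm{sl}_j(z)$. A set of rows is *active* at $z$ if all their slacks vanish there.

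The rows define the polyhedron $M_2$. All $k_1+k_2$ constraints together define $M_{\rm sem}$, whose projection onto $\mathbb R^n$ is $X$. The solution set of $Q(x)$ is $S(x)$. For $z\in M_2$ we have $y\in S(x)$ if and only if $-b^2$ is a non-negative combination of the active $B_j$. Hence the feasible set of LBL is a union of faces of $M_{\rm sem}$.

We call $P$ *regular* if $M_{\rm sem}$ is bounded, some point satisfies all constraints strictly, and $S(x)$ is bounded for $x\in X$. The following fact is contained in the proof of [12, Lemma 4].

**Lemma 1.** *If $P$ is regular, the sets $M_{\rm sem}(P')$ are uniformly bounded for $P'$ near $P$.*

So if $P_\nu\to P$, every sequence $z_\nu\in M_{\rm sem}(P_\nu)$ has a cluster point in $M_{\rm sem}(P)$. It follows that $\Lambda(P)\neq\emptyset$, and that $\Lambda(P)\subset\mathbb R$ if and only if all problems near $P$ are feasible.

As in [1], call $z\in M_{\rm sem}$ a *Fritz John point* if $u_0b^2+\sum_j u_jB_j=0$ for some nonzero $(u_0,u)\ge0$ with $u$ supported on the active rows. Single points count as intervals throughout.

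**Theorem 1.** *Let $P$ be regular with rational data.*

(a) *$\Lambda(P)\cap\mathbb R$ is a finite union of compact intervals with algebraic end points.*

(b) *$\min\Lambda(P)$ is the minimum of $d^1z$ over the Fritz John points. It is rational or $\infty$.*

(c) *If $k_1=0$, then $\max\Lambda(P)$ is the pessimistic value $\min_{x\in X}\psi(x)$, where $\psi(x)=\max_{y\in S(x)}(a^1x+b^1y)$. This value is rational.*

*Proof.* (a) The set is closed, and it is bounded by Lemma 1. It is defined by a first order formula with rational coefficients. By the Tarski–Seidenberg theorem [3], it is described by sign conditions on finitely many rational polynomials.

(b) Normalizing the multipliers shows that limits of feasible points of problems $P_\nu\to P$ are Fritz John points of $P$. Conversely, let $\bar z$ be a Fritz John point. If $u_0>0$, it is feasible for $P$. If $u_0=0$, add $-\varepsilon b^2(y-\bar y)$ to the left-hand side of every row. Then $\sum u_j(B_j-\varepsilon b^2)=-\varepsilon(\mathbf 1u)b^2$, so $\bar z$ is feasible for the perturbed problem. Finally, the Fritz John points form a union of faces of $M_{\rm sem}$, so a finite minimum is attained at a rational vertex.

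(c) We use the known approximation of pessimistic by optimistic problems (cf. [7]). Replace $b^2$ by $b^2-\varepsilon b^1$. For all small $\varepsilon>0$, simultaneously for all $x$, the new lower level solutions are the maximizers of $b^1y$ on $S(x)$ [13, Lemma 6]. Thus the perturbed problems have the value $\min\psi$, which is therefore rational and lies in $\Lambda(P)$. Moreover, the graph of $\psi$ is a linear image of a compact feasible set, so $\psi$ is continuous.

The points $x$ for which $Q(x)$ has a Slater point are dense in $X$. Fix such an $x$ and let $P_\nu\to P$. Every Slater point of $Q(x)$ is feasible for the perturbed lower level problem when $\nu$ is large. So the perturbed problems have solutions $y_\nu$, and all cluster points of these lie in $S(x)$. Hence $\limsup\varphi(P_\nu)\le\psi(x)$, and density gives the claim. □

*Remark 1.* For $k_1=0$, continuity of $\varphi$ at $P$ means that the values in (b) and (c) agree. Both are attained at vertices of $M_{\rm sem}$, and each vertex can be examined by linear programming. For fixed $n$ and $m$ this is a polynomial time test.

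## 3 Characterization of the limit sets

**Theorem 2.** *For a set $K\subset\mathbb R$ the following are equivalent.*

(a) *$K=\Lambda(P)$ for some regular problem $P$ with rational data.*

(b) *$K$ is a nonempty finite union of compact intervals with algebraic end points, and $\min K$ is rational.*

*If (b) holds, $P$ can be chosen with $\varphi(P)=\min K$ and with the following property. For every dense set $\mathcal V$ of problems of the same size, each $\gamma\in K$ is the limit of $\varphi(P_\nu)$ for some sequence $P_\nu\to P$ in $\mathcal V$.*

Theorem 1 shows that (a) implies (b). For the rest of this section let $K$ be as in (b). The leader's objective will be a single variable, which can be translated, so we assume $\min K=0$.

We first describe $K$ by linear forms in $p\in\mathbb R^3$. We use four *sorts* of forms, each depending on a parameter $\xi$:

$$p_1-\xi p_3,\qquad \xi p_3-p_2,\qquad p_2-p_1-\xi p_3,\qquad p_2-\xi p_1 .$$

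These forms are nonzero, and two forms of the same sort are equal or linearly independent.

**Lemma 2.** *There are forms $F_1(\xi_1),\dots,F_r(\xi_r)$ of these sorts with $F_1(\xi_1)=p_1-\xi_1p_3$, integers $0\le\alpha_i\le\beta_i$, and a family $\mathcal I$ of three-element index sets such that the following holds for $\Xi=\prod_i[\alpha_i,\beta_i]$.*

(a) *If $\xi\in\Xi$ and the forms $F_i(\xi_i)$, $i\in I$, are linearly dependent for every $I\in\mathcal I$, then $\xi_1\in K$.*

(b) *Every element of $K$ is the first coordinate of some $\xi\in\Xi$ such that, for every $I\in\mathcal I$, a nontrivial non-negative combination of the $F_i(\xi_i)$, $i\in I$, vanishes.*

*Proof.* Cut $K$ into short pieces. Each piece is described by two rational bounds and one inequality $f\ge0$, where $f$ is $1$, $\pm g$ or $-g^2$ for the minimal polynomial $g$ of an end point. So $K=\bigcup_k\{f_{k1},f_{k2},f_{k3}\ge0\}$ with integer polynomials. Thus $\xi\ge0$ lies in $K$ if and only if

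$$\prod_k\sum_{j=1}^3\big(f_{kj}(\xi)-\eta_j\big)^2=0\quad\text{for some }\eta\ge0 .$$

Move the negative monomials to the other side and introduce an unknown for every intermediate result. This gives a system of equations $a+c=b$ and $ad=b$ in non-negative unknowns. The constants $0$ and $1$ are unknowns with $\alpha_i=\beta_i$. Since $K$ is compact, a large upper bound on the other unknowns loses no element of $K$.

Now take four copies of each unknown, one of each sort. In every equation use a copy of the first sort for $a$, of the second for $b$, of the third for $c$ and of the fourth for $d$. The equations $a+0=b$, $0+c=b$ and $1\cdot d=b$ make the copies equal. To each equation assign the triple of its forms. We have

$$(p_1-ap_3)+(p_2-p_1-cp_3)+(bp_3-p_2)=(b-a-c)\,p_3,$$
$$d\,(p_1-ap_3)+(p_2-dp_1)+(bp_3-p_2)=(b-ad)\,p_3 .$$

In both lines the first two forms and $p_3$ are independent. So a triple is dependent exactly when its equation holds, and then the displayed combination vanishes. □

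### The construction

In the problem below the follower is indifferent to a variable $s$. A perturbation gives him a tiny preference, which depends on the active rows. The lower level also has $r$ pairs of coinciding kinks. A perturbation separates the $i$-th pair by a tiny affine function $\delta_i$. We arrange that the leader reaches a value near $0$ unless the $\delta_i$, after scaling, approach forms as in Lemma 2. In that case his value approaches $\xi_1$.

**Lower level.** Put $H=2r+4$, $L=5H$ and $R=\beta_1+2$. There are $2r$ *main blocks* $i',i''$ $(1\le i\le r)$ and $2L$ further blocks, called *rulers*. The leader's variables are $p\in\mathbb R^3$, $q\in\mathbb R^r$, $w\in\mathbb R^4$ and one $e_l$ for each block $l$. The follower's variables are $s,t,h$ and one $v_l$ for each block.

The follower maximizes $t+\sum_lv_l$. His rows are the bounds $\pm s\le1$, the two rows

$$t\pm(h-\theta_\mu)\le w_\mu$$

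of each *mode* $\mu=1,\dots,4$, where $\theta_1=\theta_2=0$, $\theta_3=p_1+s$, $\theta_4=p_1-s$, and the following block rows.

| row | main block $l\in\{i',i''\}$ | ruler $l$ |
|---|---|---|
| $(l,0)$ | $v_l\le1+e_l$ | $v_l\le e_l$ |
| $(l,1)$ | $v_l\le1-e_l$ | none |
| $(l,+)$ | $v_l\le0$ | $v_l\le0$ |
| $(l,-)$ | $v_l\le q_i$ | none |

A *state* $\omega$ consists of the two rows of one mode and one row of each block, so it has $m-1$ rows. It is *basic* if at most one main block uses a row other than $(l,0)$. A ruler is *on* if it uses $(l,+)$.

We give the rows weights $\mathrm{wt}(i',\pm)=\pm H$, $\mathrm{wt}(i'',\pm)=\mp H$, and $\mathrm{wt}(l,+)=1$ for rulers. All other rows have weight $0$. Put

$$\mathrm{wt}(\omega)=-L-\tfrac12+\sum_{j\in\omega}\mathrm{wt}(j).$$

**Tests.** A *test* $\tau$ has an index set $I$, a sign $\sigma$, allowed modes, a number $N_\tau$ and linear conditions.

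| test | $I$ | $\sigma$ | modes | $N_\tau$ | conditions |
|---|---|---|---|---|---|
| range, for each $i$ | $\{i\}$ | $+$ | 1, 2 | $L-H$ | $F_i(\alpha_i)\le0,\ F_i(\beta_i)\le0$ |
| range, for each $i$ | $\{i\}$ | $-$ | 1, 2 | $L+H+1$ | $F_i(\alpha_i)\ge0,\ F_i(\beta_i)\ge0$ |
| relation | each $I\in\mathcal I$ | $+$ | 1 | $0$ | none |
| output | $\{1\}$ | $+$ | 3 | $L-H$ | $p_3\ge1,\ h\ge p_1$ |

A state *belongs to* $\tau$ if its mode is allowed, exactly $N_\tau$ rulers are on, and the main blocks using a row $(l,\pm)$ are exactly the $i',i''$ with $i\in I$. No state belongs to two tests. A state of $\tau$ is *critical* if it contains $(i',\sigma)$ and $(i'',-\sigma)$ for all $i\in I$. The numbers $N_\tau$ are chosen so that the states of $\tau$ satisfy

$$\sigma\,\mathrm{wt}(\omega)=H-\tfrac12\ \text{ if $\omega$ is critical},\qquad \sigma\,\mathrm{wt}(\omega)\le-H-\tfrac12\ \text{ otherwise}.\tag{1}$$

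Let $T_\tau\subset M_2$ consist of the points with the following properties.

- $\|p\|_\infty\le R$ and $|s|\le\frac12$.
- For some allowed mode $\mu$ we have $t=w_\mu\in[0,1]$ and $h=\theta_\mu$. The other components of $w$ lie in $[R+3,R+4]$.
- For $i\in I$ and $l=i',i''$ we have $q_i=v_l=0$ and $|e_l|\le\frac12$.
- For $i\notin I$ and $l=i',i''$ we have $|q_i|\le1$, $3\le|e_l|\le4$ and $v_l=1-|e_l|$.
- Exactly $N_\tau$ rulers have $v_l=0$ and $e_l\in[1,8]$. The others have $v_l=e_l\in[-8,-1]$.

At a point of $T_\tau$ the active rows form a union of states of one mode. All active states belong to $\tau$, and exactly one is critical. Every nonzero slack is at least $\frac12$.

For each basic state $\omega$ choose $z_\omega\in M_2$ with $h=0$ at which exactly $\omega$ and the bound $s=-\operatorname{sign}\mathrm{wt}(\omega)$ are active. To obtain it, choose $p_1\in[-1,1]$ with $\theta_\mu=0$, put $t=w_\mu=0$, and set the other components of $w$ to $3$. The row of a main block is selected by $e_l=\pm3$, or by $e_l=0$ and $q_i=\pm1$. The row of a ruler is selected by $e_l=\pm1$.

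Let $T$ be the compact set formed by all $T_\tau$ and all $z_\omega$.

**Upper level.** The leader minimizes $h$. Write $\mathrm{sl}_J=\sum_{j\in J}\mathrm{sl}_j$. The upper level constraints are:

- **(U1)** a rational box containing $T$ in its interior;
- **(U2)** $\mathrm{sl}_J(z)\ge\eta$ for every set $J$ of rows that is active at no point of $T$;
- **(U3)** $f(z)+\Gamma\,\mathrm{sl}_\omega(z)\ge0$ for every critical state $\omega$ and every condition $f(z)\ge0$ of its test;
- **(U4)** $h+\Gamma\,\mathrm{sl}_\omega(z)\ge0$ for every state $\omega$ of mode 3 or 4.

The rational $\eta>0$ is so small that (U2) holds strictly on $T$. The integer $\Gamma$ is so large that (U3) and (U4) hold strictly at all points of $T$ where $\omega$ is not active. This defines $P$.

Call $z\in M_2$ *interior* if it satisfies (U1)–(U4) strictly. A point of $T_\tau$ is interior if it satisfies the conditions of $\tau$ strictly and, for the output test, has $h>0$. The points $z_\omega$ of modes 1 and 2 are interior. In modes 3 and 4, increasing $p_1$ and $h$ by the same small amount turns $z_\omega$ into an interior point with the same active rows.

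Since $M_2$ has a Slater point and interior points exist, $P$ has a Slater point. The sets $M_{\rm sem}$ and $S(x)$ are bounded. So $P$ is regular.

### The perturbed problems

Let $P'$ be close to $P$. From now on $B_j$, $b^2$ and $\mathrm{sl}_j$ refer to $P'$, and limits are taken for $P'\to P$.

For a state $\omega$, the forms $B_jy$, $j\in\omega$, together with $s$ are a basis of the linear forms in $y$. We define the *slope* $\kappa(\omega)$ by

$$-b^2y=\sum_{j\in\omega}u_jB_jy+\kappa(\omega)\,s .\tag{2}$$

Here $u_j\to\frac12$ for the mode rows, $u_j\to1$ for the block rows, and $\kappa(\omega)\to0$.

Next define the affine function

$$\delta_i=\mathrm{sl}_{(i',-)}+\lambda_1\,\mathrm{sl}_{(i'',+)}-\lambda_2\,\mathrm{sl}_{(i',+)}-\lambda_3\,\mathrm{sl}_{(i'',-)},\tag{3}$$

with $\lambda_1,\lambda_2,\lambda_3$ chosen so that $\delta_i$ does not depend on $q_i,v_{i'},v_{i''}$. In $P$ the four slacks are $q_i-v_{i'}$, $-v_{i''}$, $-v_{i'}$ and $q_i-v_{i''}$. So the $\lambda_k$ exist, are unique and tend to $1$. By (3), if a critical state of a test is active at $z\in M_2(P')$, then

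$$\sigma\delta_i(z)\ge0\quad\text{for all }i\in I.\tag{4}$$

**Lemma 3.** *Let $P'$ be sufficiently close to $P$, and let $z\in M_2(P')$.*

(a) *If two states with slopes of opposite signs are active at $z$, then $y$ is optimal for the follower. The same holds if a state $\omega$ and the bound $\sigma s\le1$ are active and $\sigma\kappa(\omega)\ge0$.*

(b) *If $z$ is feasible for $P'$, then some state $\omega$ is active at $z$ such that either $\omega$ is basic and $\kappa(\omega)\mathrm{wt}(\omega)\le0$, or $\omega$ belongs to a test of sign $\sigma$ and $\sigma\kappa(\omega)\ge0$.*

*Proof.* (a) In the first case a convex combination of the two identities (2) has no term in $s$. In the second case, exchange $s$ in (2) for the follower part of the perturbed bound, which tends to $\sigma s$. Its multiplier has the sign of $\sigma\kappa(\omega)$, and the other multipliers stay positive.

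(b) By Lemma 1 and (U2), the set of rows active at $z$ is also active in $P$ at some point of $T$. Suppose this point is $z_\omega$. Its $m$ active rows have independent follower parts, so the multipliers are those just computed. This gives the first alternative.

Suppose the point lies in $T_\tau$. Consider all $u\ge0$, supported on the rows active at $z$, for which $-b^2y-\sum u_jB_jy$ equals a multiple $\kappa s$ of $s$. These are $m-1$ equations for $u$. Adding the equations for $t$ and all $v_l$ shows that $u$ is uniformly bounded. Consequently the multipliers of each block have a sum close to $1$, and the two mode multipliers are close to $\frac12$.

A vertex of this polytope has at most $m-1$ positive entries. Its support is therefore an active state $\omega$, and there $\kappa=\kappa(\omega)$. Since $y$ is optimal, the polytope contains a point with $\kappa=0$. Hence $\sigma\kappa\ge0$ at some vertex. □

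Now let $P_\nu\to P$ and $\varphi(P_\nu)\to\gamma\in\mathbb R\cup\{\infty\}$. We pass to subsequences without further mention. By Lemma 3(b), some state is active at every limit of feasible points. In modes 1 and 2 this gives $h=0$, and in modes 3 and 4 constraint (U4) gives $h\ge0$. Thus $\gamma\ge0$. We shall also use the following evident fact.

$(\ast)$ *If an interior point $z$ is a limit of points $z_\nu\in M_2(P_\nu)$ that are optimal for the follower, then $\gamma\le h(z)$.*

For a mode $\mu$, let $\omega_\mu$ be the state in which every block uses $(l,0)$. Let $D_\mu^\nu\in\mathbb R^m$ be the direction with $s$-component $1$ on which the $B_j$, $j\in\omega_\mu$, vanish. Its limit has the $h$-component $0,0,1,-1$ for $\mu=1,2,3,4$, and its components $t$ and $v_l$ are zero.

**Lemma 4.** *Let $\gamma>0$. Then the following holds for large $\nu$.*

(a) *$\kappa(\omega)\mathrm{wt}(\omega)>0$ for all basic states and all states of tests.*

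(b) *Every $\delta_i$ decreases in each of the directions $D^\nu_\mu$.*

*Proof.* Let $\omega$ be basic. Take an interior point with $h<\gamma$ and the same active rows as $z_\omega$. Keep its $x$ and solve these $m$ rows of $P_\nu$ for $y$. If $\kappa(\omega)\mathrm{wt}(\omega)\le0$, the resulting points are optimal for the follower by Lemma 3(a). This contradicts $(\ast)$, so (a) holds for basic states.

Fix a mode $\mu$. Put $\kappa_0=\kappa(\omega_\mu)\ne0$, and put $\rho_j=-B_jD_\mu^\nu$ for the block rows $j$. Thus $\rho_{(l,0)}=0$. Evaluating (2) at $D_\mu^\nu$ gives, for each state of this mode,

$$\kappa(\omega)=\kappa_0+\sum_{j}u_j\rho_j ,$$

where $j$ runs over the block rows of $\omega$. Divide $(\kappa_0,\rho)$ by its norm and pass to a limit $(\kappa_0^*,\rho^*)\neq0$. The correspondingly scaled slopes tend to $\kappa^*(\omega)=\kappa_0^*+\sum_j\rho_j^*$. For a set $U$ of rulers write $\rho^*(U)=\sum_{l\in U}\rho^*_{(l,+)}$.

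Let $\pi$ be a basic state of mode $\mu$ with no ruler on. Then $\mathrm{wt}(\pi)=-k-\frac12$ with $k\in\{L-H,L,L+H\}$. Turning rulers on keeps the state basic, so

$$\kappa^*(\pi)+\rho^*(U)\le0\ \text{ if }|U|=k,\qquad \kappa^*(\pi)+\rho^*(U)\ge0\ \text{ if }|U|=k+1.\tag{5}$$

Hence $\rho^*_{(l,+)}\ge0$ for every ruler. Let $\bar\rho$ be the mean of these $2L$ numbers. Averaging (5) over $U$ yields

$$-(k+1)\bar\rho\le\kappa^*(\pi)\le-k\bar\rho .$$

If $\bar\rho=0$, this holds for all $\pi$ only if $(\kappa_0^*,\rho^*)=0$. So we may rescale to $\bar\rho=1$. Then $|\kappa^*(\pi)-\mathrm{wt}(\pi)|\le\frac12$ for all $\pi$, and therefore

$$|\kappa_0^*+L+\tfrac12|\le\tfrac12,\qquad|\rho_j^*-\mathrm{wt}(j)|\le1\ \text{ for all rows $j$ of main blocks}.\tag{6}$$

The $2L$ deviations $\rho^*_{(l,+)}-1$ of the rulers have sum zero. By (5) with $\pi=\omega_\mu$ and (6), any $L$ of them have a sum of at most $1$. Taking complements, this sum is also at least $-1$. At least $L$ deviations have the same weak sign, and the $L$ largest of these in absolute value carry at least half of their total. So the positive deviations, and likewise the negative ones, have a total of at most $2$ in absolute value. Thus $|\rho^*(U)-|U||\le2$ for every $U$.

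Together with (6) this gives, for every state of mode $\mu$,

$$|\kappa^*(\omega)-\mathrm{wt}(\omega)|\le 2r+\tfrac52<H-\tfrac12 .$$

Now (a) follows from (1).

Finally, $\rho_j$ is the derivative of $\mathrm{sl}_j$ in the direction $D_\mu^\nu$. By (3) and (6), the scaled derivative of $\delta_i$ has a limit of at most $-4H+4<0$. This proves (b). □

**Lemma 5.** *Let $\gamma>0$. Then there is $\xi\in\Xi$ such that each $\delta_i$, multiplied by suitable positive numbers, converges to $F_i(\xi_i)$. Moreover, $\gamma=\xi_1\in K$.*

*Proof.* *Step 1: the effect of a test.* Let $z\in T_\tau$ be interior, with critical state $\omega$. In $P_\nu$, make $\omega$ and the rows $(i'',\sigma)$, $i\in I$, active by solving for $t$, $h$, all $v_l$ and the $q_i$ with $i\in I$. This system is nonsingular in $P$, so its solutions $z_\nu$ tend to $z$.

The only other rows active at $z$ are the $(i',-\sigma)$, $i\in I$. By (3), their slacks at $z_\nu$ are positive multiples of $\sigma\delta_i(z_\nu)$. A critical and a non-critical state are active at $z_\nu$, and their slopes have opposite signs by Lemma 4(a). So if $\sigma\delta_i(z_\nu)\ge0$ for all $i\in I$, then $z_\nu$ lies in $M_2(P_\nu)$ and is optimal for the follower.

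If $\delta_i$ vanished identically, a range test and $(\ast)$ would give $\gamma\le0$. So we can normalize the coefficients of $\delta_i$ and pass to a limit $\delta_i^*\not\equiv0$. We obtain:

$$z\in T_\tau\text{ interior and }\sigma\delta_i^*(z)>0\text{ for all }i\in I\quad\Longrightarrow\quad\gamma\le h(z).\tag{7}$$

*Step 2: the range tests.* Fix $i$. In its two range tests $h=0$. By (7) and continuity, $\sigma\delta_i^*\le0$ at all points of $T_\tau$ that satisfy the conditions of $\tau$. In particular this holds on the convex hull $W_\sigma$ of $T_\tau\cap\{p=0\}$. Both $W_+$ and $W_-$ lie in the subspace

$$E=\{z\mid p=0,\ h=0,\ q_i=v_{i'}=v_{i''}=0\}.$$

We claim that $W_+\cap W_-$ has an inner point relative to $E$. The set $T_\tau\cap\{p=0\}$ is a Cartesian product. Apart from the factor of the rulers, its factors do not depend on $\sigma$ and have full-dimensional convex hulls. For $(t,w)$ this is because two modes are allowed. For $(e_l,v_l)$ in the other main blocks it is because $e_l$ takes both signs.

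For a ruler use the coordinates $(e_l-v_l,-v_l)$. They range over $[1,8]\times\{0\}$ if it is on and over $\{0\}\times[1,8]$ otherwise. Average over all choices of the $N_\tau$ rulers that are on. With $\lambda=N_\tau/(2L)\in[\frac14,\frac34]$, the convex hull of the ruler factor contains

$$\big(\lambda[1,8]\times(1-\lambda)[1,8]\big)^{2L}\supset[1,2]^{4L}.$$

This proves the claim.

It follows that $\delta_i^*$ vanishes on $E$. It does not depend on $q_i,v_{i'},v_{i''}$, so it is a linear form in $p$ and $h$. By Lemma 4(b) for $\mu=3$ and $\mu=4$, its coefficient of $h$ is both $\le0$ and $\ge0$.

So $\delta_i^*$ is a nonzero linear form in $p$. It is non-negative on the cone $\{F_i(\alpha_i)\ge0,\ F_i(\beta_i)\ge0\}$. By Farkas' lemma it is a positive multiple of $F_i(\xi_i)$ for some $\xi_i\in[\alpha_i,\beta_i]$.

*Step 3: the relation tests.* Let $I\in\mathcal I$. By (7), the forms $F_i(\xi_i)$, $i\in I$, are nowhere all positive. So they are linearly dependent, and $\xi_1\in K$ by Lemma 2(a).

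*Step 4: the output test.* Apply (7) with $p_3$ slightly above $1$, $p_1$ slightly above $\xi_1p_3$, and $s$ slightly above $0$. Since $h=p_1+s$, this gives $\gamma\le\xi_1$.

Now take optimal solutions $z_\nu\to z$ with a common state $\omega$ as in Lemma 3(b). By Lemma 4(a) and (1), $\omega$ is critical. Since $h(z)=\gamma>0$, its mode is not 1 or 2, so it belongs to the output test. Then (U3) and (4) give

$$\gamma=h\ge p_1\ge\xi_1p_3\ge\xi_1 .\tag{8}$$

□

*Proof of Theorem 2.* We have seen that $\gamma\ge0$, and Lemma 5 then gives $\Lambda(P)\subset K$. It remains to reach every element of $K$ through $\mathcal V$.

Adding $\varepsilon s$ to the function maximized by the follower gives $\kappa(\omega_1)=\varepsilon>0>\mathrm{wt}(\omega_1)$. This sign persists for sufficiently close problems in $\mathcal V$. By Lemma 4(a), their values tend to $0$ as $\varepsilon\to0$. The same lemma, applied to the constant sequence $P$, shows $\varphi(P)=0$.

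Let $\xi_1\in K$ be positive, and take $\xi$ from Lemma 2(b). Write $F_i=F_i(\xi_i)$. Define $P_\varepsilon$ by the following changes.

- Add $\varepsilon^4\,\mathrm{wt}(j)\,s$ to the right-hand side of each block row $j$, and add $-\varepsilon^4(L+\frac12)s$ to the function maximized by the follower.
- Add $\varepsilon(F_i-\varepsilon^2)$ to the right-hand side of each row $(i',-)$.
- In (U3) use the new slacks, and for the range tests replace the right-hand side $0$ by $\varepsilon$.

Then $\kappa(\omega)=\varepsilon^4\,\mathrm{wt}(\omega)$ for all states, and

$$\delta_i=\varepsilon\,(F_i-\varepsilon^2-4H\varepsilon^3s).$$

For small $\varepsilon$ and $|s|\le1$, the inequality $\delta_i\ge0$ implies $F_i>0$, and $\delta_i\le0$ implies $F_i<2\varepsilon^2$.

No critical state of a relation test is active at a point of $M_{\rm sem}(P_\varepsilon)$. Otherwise its three forms would be positive there by (4), contrary to Lemma 2(b). No critical state of a range test is active either, since (U3) would give $\sigma F_i\le-\varepsilon$, contrary to (4).

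By compactness these two facts persist near $P_\varepsilon$, and so do the signs of all slopes. Choose $P'_\varepsilon\in\mathcal V$ in such a neighbourhood, so close to $P_\varepsilon$ that $P'_\varepsilon\to P$ and $\delta_1/\varepsilon\to F_1$. By Lemma 3(b), a critical state of the output test is active at every feasible point of $P'_\varepsilon$. As in (8), every cluster value $\gamma$ of $\varphi(P'_\varepsilon)$ satisfies $\gamma\ge\xi_1>0$. Lemma 5 now gives $\gamma=\xi_1$. □

*Remark 2.* For solvable problems with bounded variables, upper level constraints can be removed without changing the optimal value [6, 13]. No such reformulation as a regular rational problem can preserve the limit set in general. Indeed, $\{0,\sqrt2\}$ is a limit set by Theorem 2, but by Theorem 1(c) it does not occur for $k_1=0$.

*Remark 3.* The size of $P$ depends on $K$, and the number of upper level constraints is exponential in $r$. We do not know whether Theorem 2 holds with bounded $k_1$.

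## 4 The complexity of detecting a jump

A different and smaller construction shows that the test of Remark 1 does not extend to $k_1=1$, unless $\mathrm P=\exists\mathbb R$. The class $\exists\mathbb R\supset\mathrm{NP}$ consists of the problems that reduce in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. Their complements form $\forall\mathbb R$.

**Theorem 3.** *Deciding whether $\varphi$ is continuous at a regular rational problem $P$ is $\forall\mathbb R$-hard for $n=12$, $m=5$ and $k_1=1$. This holds even if it is known that $\varphi(P)=\min\Lambda(P)=0$ and $\max\Lambda(P)\in\{0,1\}$.*

*Proof.* Let $\chi$ be an alternating map from the triples of distinct elements of $\{1,\dots,q\}$, $q\ge4$, to $\{\pm1\}$. It is *realizable* if there are points $a_1,\dots,a_q$ in the plane with these orientations. Deciding realizability is $\exists\mathbb R$-hard [9, 11] (see also [8]).

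In a realization, the affine dependency of four points with indices $i<j<k<l$ has the signs

$$\pm\big(\chi(jkl),-\chi(ikl),\chi(ijl),-\chi(ijk)\big).$$

Let $\mathcal K$ consist of all signed quadruples $J\subset\{\pm1,\dots,\pm q\}$ with one of the other 14 sign patterns. Note that $\mathcal K=-\mathcal K$. A configuration *separates* $J$ if some affine function $f$ satisfies $\operatorname{sign}(\rho)f(a_{|\rho|})<0$ for all $\rho\in J$. Equivalently, no nontrivial affine dependency conforms weakly to the signs of $J$.

A realization separates all $J\in\mathcal K$. Conversely, a configuration separating all $J\in\mathcal K$ can be moved into general position. Its orientations then agree with $\chi$ or with $-\chi$ on each quadruple, hence globally. So $\chi$ is realizable.

*The problem.* We use *point rows* $\rho\in\{\pm1,\dots,\pm q\}$ and four rows $G_0,\dots,G_3$. The following sets of rows are called *patterns*:

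1. $J\cup\{G_1,G_2,G_3\}$ for $J\in\mathcal K$;
2. $\{j,-j,G_0,\dots,G_3\}\setminus\{G_i\}$ for $1\le j\le q$ and $i=1,2,3$;
3. $\{G_0,\dots,G_3\}$.

Let $N$ be the number of patterns. For $x=(x',x'')\in\mathbb R^8\times\mathbb R^4$ put

$$r_\rho(x)=5N\Big(\rho^8+\sum_{k=0}^7x'_k\rho^k\Big),\qquad r_{G_i}(x)=5Nx''_i .$$

For each pattern $\Pi$ choose $x_\Pi$ so that these functions vanish on $\Pi$ and are at least $5N$ on the other rows. For the three kinds of patterns take the monic polynomials $\prod_{j\in J}(\rho-j)^2$, $(\rho^2-j^2)^4$ and $\rho^8$, and take $x''\in\{0,1\}^4$.

Let $X_0=\operatorname{conv}\{x_\Pi\}+[-\delta,\delta]^{12}$ with $\delta=1/(40Nq^7)$. Its facets can be computed in polynomial time, since the dimension is fixed. The box changes each function $r$ by at most $1$, and some weight in a convex combination is at least $1/N$. Therefore:

$(\ast\ast)$ *At every $x\in X_0$ all the functions $r$ are at least $-1$, and those outside some pattern are at least $4$.*

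The follower has the variables $(t,h,w)\in\mathbb R\times\mathbb R\times\mathbb R^3$ and maximizes $t$ subject to

$$x\in X_0,\quad 0\le t\le1,\quad t+\operatorname{sign}(\rho)h\le r_\rho(x),\quad \mathbf 1w\le r_{G_0}(x),\quad -w_i\le r_{G_i}(x)\ \ (i=1,2,3).$$

The leader minimizes $t-\mathbf 1w$ subject to the single constraint $\mathbf 1w\le0$.

The set $M_2$ is bounded, and the objective is non-negative on $M_{\rm sem}$. Near the point $x_\Pi$ of the third pattern choose $x$ with $r_{G_0}=-\eta$ and $r_{G_i}=\eta$ for $i=1,2,3$, where $\eta>0$ is small. Then $Q(x)$ has a Slater point, and all its feasible points satisfy $-3\eta\le\mathbf 1w\le-\eta$. So $P$ is regular and $\varphi\le1+4\eta$ near $P$. Hence $\Lambda(P)\subset[0,1]$.

Call a pattern *optimal in $P'$* if $-b^2$ is a non-negative combination of its $B_j$ in $P'$. Suppose $\Pi$ is optimal in problems $P_\nu\to P$. Put $y=(\eta,0,-\eta\mathbf 1)$. The functions $r$ of $\Pi$ have independent linear parts. So we can make $\Pi$ active at $y$ by choosing $x$ near $x_\Pi$, first in $P$ and then in $P_\nu$. All other constraints hold strictly, and the objective tends to $4\eta$. Thus $\varphi(P_\nu)\to0$. The patterns of the second kind are optimal in $P$, so $\varphi(P)=0$.

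*If $\Lambda(P)\ne\{0\}$, then $\chi$ is realizable.* In this case there are problems $P'\to P$ without an optimal pattern. As new follower coordinates use $t'=-b^2y$, $h$ and $w_i'=-B_{G_i}y$. Delete the coefficient of $t'$ from each $B_j$. After scaling by factors that tend to $1$, these *reduced rows* are

$$\pm j:\ \pm(1,u_j^\pm)\ \text{ with }u_j^\pm=o(1),\qquad G_i:\ (0,-e_i),\qquad G_0:\ (0,\mathbf 1)+o(1),$$

where $e_i$ is the $i$-th unit vector. Suppose a non-negative combination of the reduced rows of a pattern vanishes, with total weight $2+o(1)$ on point rows and weights $o(1)$ on the others. The same combination of the full $B_j$ is a positive multiple of $t'$, so the pattern is optimal. Hence no such combination exists.

We first show $u_j^+\ge u_j^-$. Subtracting a multiple $o(1)$ of $(1,u_j^+)$ from the reduced row $G_0$ gives $(0,g)$ with $g=\mathbf 1+o(1)$. If $u_j^+-u_j^-$ has a negative component, take the least $\lambda>0$ with $u_j^+-u_j^-+\lambda g\ge0$. Some component $i$ of this vector is zero. The other two can be cancelled by the rows $G_k$, $k\ne0,i$. This is a forbidden combination for a pattern of the second kind.

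Let $a_j$ be the orthogonal projection of $u_j^+$ onto the plane $\mathbf 1^\perp$. Suppose $J\in\mathcal K$ is not separated. Then there are weights $\lambda_\rho\ge0$ of sum $2$ with

$$\sum_{\rho\in J}\lambda_\rho\operatorname{sign}(\rho)\,(1,u^+_{|\rho|})=(0,c\mathbf 1).$$

Replacing $J$ by $-J$ if necessary, we have $c\ge0$. Substituting $u^-$ for $u^+$ in the negative terms can only increase the sum. So the reduced rows of $J$ combine to a vector $(0,u)$ with $0\le u=o(1)$, which $G_1,G_2,G_3$ cancel. This is a forbidden combination for a pattern of the first kind. Thus the $a_j$ separate all $J\in\mathcal K$.

*If $\chi$ is realizable, then $1\in\Lambda(P)$.* Take a realization in $\mathbf 1^\perp$. Let $P_\varepsilon$ have the point rows

$$t+\operatorname{sign}(\rho)\,(h+\varepsilon a_{|\rho|}w)+\varepsilon^2\,\mathbf 1w\le r_\rho(x).$$

Let $\varepsilon>0$ be small, and suppose $P_\varepsilon$ has a feasible point of value less than $1$. There $t<1$ and $-1<\mathbf 1w\le0$. We give a direction in $(h,w)$ that decreases the left-hand sides of all active point rows and increases that of no active row $G_i$. The follower can then increase $t$, which is a contradiction.

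If no two active point rows have opposite signs, it suffices to change $h$. Otherwise, adding two active rows of opposite signs gives $r_\rho+r_{\rho'}=2t+o(1)<3$. So every active point row has $r_\rho<4$ and belongs to the pattern from $(\ast\ast)$. That pattern is of the first or second kind.

- *First kind.* Here $r_{G_0}\ge4$, so $G_0$ is inactive. Separation gives $(\bar h,\bar w)$ with $\operatorname{sign}(\rho)(\bar h+a_{|\rho|}\bar w)<0$ for $\rho\in J$. Adding a multiple of $\mathbf 1$ makes $\bar w\ge0$. The direction $(\varepsilon\bar h,\bar w)$ works for small $\varepsilon$.
- *Second kind.* If $G_1,G_2,G_3$ were all active, then $\mathbf 1w\le-4+1+1=-2$. So some $G_i$ with $i\ge1$ is inactive. The direction $(\varepsilon a_je_i,-e_i)$ decreases both point rows at the rate $\varepsilon^2$. It also decreases $G_0$ and leaves the other two rows $G_k$ unchanged.

Hence $\varphi(P_\varepsilon)\ge1$, and $\max\Lambda(P)=1$. Altogether, $\varphi$ is continuous at $P$ if and only if $\chi$ is not realizable. □
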